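\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Z}{\mathbb Z}

\title{Instability of the Ergodic Theorem for Reversible Cellular Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
V'yugin showed that Birkhoff's theorem can fail on sequences whose randomness
deficiency grows arbitrarily slowly. His transformations are defined almost
everywhere, by an infinite process of cutting and stacking. We prove that the
same failure occurs for one-dimensional reversible cellular automata with the
uniform measure, the observable being one bit of the central cell.

For every $\epsilon>0$ and every computable nondecreasing unbounded function
$\sigma(n)\ge0$, there are a mixing automaton and a configuration with
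deficiency at most $\sigma(n)$ on which the time averages have lower limit at
most $\epsilon$ and upper limit at least $1-\epsilon$. For every $\epsilon>0$
there is also a single non-ergodic automaton that has such a configuration for
every nondecreasing unbounded $\sigma\ge0$, computable or not. Its time averages
have no computable rate of convergence in probability. The alphabets depend on
$\epsilon$ and, in the first result, on $\sigma$.
\end{abstract}

\section{Introduction}

This paper asks how simple a transformation can be if its ergodic theorem is to
fail under a very small loss of algorithmic randomness. The loss is measured by
the deficiency $n-Km(\omega^n)$, where $Km$ is monotone complexity and
$\omega^n$ is the prefix of length $n$ of a binary sequence $\omega$. The
deficiency is bounded exactly for Martin-L\"of random sequences. A probability
law is called stable if, for some computable nondecreasing unbounded $\sigma$,
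it holds whenever the deficiency is at most $\sigma(n)+O(1)$.

Schnorr~\cite{Sch71} and Vovk~\cite{Vov87} established stability for the law of
large numbers and the law of the iterated logarithm. V'yugin proved that
Birkhoff's theorem holds at Martin-L\"of random points of computable
systems~\cite{Vyu97}, and then found that it admits no common degree of
stability~\cite{Vyu01}. Our starting point is Theorem~2 of~\cite{Vyu14}. For each
computable $\sigma$ it provides a computable ergodic transformation, an indicator
function, and a sequence of deficiency at most $\sigma(n)$ on which the averages
diverge. Theorem~3 of that paper, whose proof is outlined there, provides one
non-ergodic transformation for all computable $\sigma$.

Related results are known for general computable maps. G\'acs, Hoyrup and
Rojas~\cite{GHR11} showed that each point which is not Schnorr random is atypical
for some mixing system. Franklin and Towsner~\cite{FrT14} showed that each point
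which is not Martin-L\"of random has divergent averages in some system, not
necessarily ergodic. Sequences that fail to be random at arbitrarily slow, even
noncomputable, rates are known from work on prefix complexity~\cite{BiD09}.
The transformations in~\cite{Vyu14,GHR11,FrT14} are required to be defined only
almost everywhere, and they are built in infinitely many stages. This leaves
the possibility that instability disappears for dynamics given by a finite
local rule.

We show that it does not. Theorems~\ref{th-1} and~\ref{th-2} strengthen both
theorems of V'yugin to \emph{reversible one-dimensional cellular automata}.
Such a transformation is a homeomorphism, is specified by a finite table, and
treats all cells alike. The observable is the first bit of the sequence, and the
averages oscillate between $\epsilon$ and $1-\epsilon$; the bounds
in~\cite{Vyu14} are a small constant and $1/16$. In Theorem~\ref{th-1} the
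automaton is mixing. In Theorem~\ref{th-2} the function $\sigma$ need not be
computable. We make no attempt to keep the alphabets small.

The difficulty is that a reversible automaton keeps a uniformly random
configuration uniformly random. There is no infinite empty tape to compute on,
and malformed computations occur with positive density at all times. Our main
tool, Proposition~\ref{prop-1}, deals with this. It turns any recursively
enumerable system of length-preserving substitutions into a reversible automaton
with exactly the same invariant functions, up to a measure-preserving factor map.

Several ingredients are borrowed. Marking the territory of a Turing head by
arrows is standard, see Kari and Ollinger~\cite{KaO08}. So are layered circuits
of block permutations~\cite{ToM87} and shifted control tracks~\cite{Sal20}.
Lemma~\ref{lem-ca} rests on the idea of Kakutani's random ergodic
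theorem~\cite{Kak51}. Replacing enumerable relations by finitely many recalls
Higman's theorem~\cite{Hig61}, and rewriting systems were used to produce slow
relaxation in~\cite{BGKL24}. The comparison of tails in Section~\ref{sec-th2}
is in the spirit of Ku\v cera and Slaman~\cite{KuS01}. The deficiency is
controlled as in~\cite{Vyu14}, by postponing each unlikely event until $\sigma$
is large enough to pay for it.

\section{Preliminaries}

Let $\Omega$ be the set of infinite binary sequences. For a binary string $x$,
let $l(x)$ be its length and $\Gamma_x$ the set of its infinite extensions. We
write $\lambda$ for the uniform measure on $\Omega$, and on any other product of
finite sets. Functions are taken in $L^2$, and invariance is understood up to
null sets.

The monotone complexity $Km(x)$ is the least length of an input on which a fixed
optimal monotone machine outputs an extension of $x$; see~\cite{LiV97}. Put
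$dm(x)=l(x)-Km(x)$ and
\[
U_j=\{\omega: dm(\omega^n)>j\text{ for some }n\},\qquad j=0,1,\dots
\]
These sets are uniformly effectively open. The minimal strings with $dm(x)>j$
are pairwise incomparable, and hence so are their shortest programs. By Kraft's
inequality,
\begin{equation}\label{kraft}
\lambda(U_j)\le 2^{-j-1}.
\end{equation}

An \emph{order} is a nondecreasing unbounded function from the nonnegative
integers to themselves. A nonnegative real-valued bound can be replaced by an
order lying below it, and by a computable one if the bound is computable. Given
an order $\sigma$, let $V$ be the set of all $\omega$ with
$dm(\omega^n)>\sigma(n)$ for some $n$. Define $V_N$ in the same way, with
$n\le N$. Then $V$ is open, $V_N$ depends only on the first $N$ bits, and
\begin{equation}\label{V}
\lambda(V)\le 1/2,\qquad V_N\subseteq V\subseteq V_N\cup U_{\sigma(N)}.
\end{equation}

A cellular automaton over a finite alphabet $\mathcal A$ is a map
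$T:\mathcal A^\Z\to\mathcal A^\Z$ that computes the new state of each cell from
the states within a fixed distance, by the same rule at every cell. It is
\emph{reversible} if it is bijective, and it then preserves $\lambda$. The sizes
of our alphabets are powers of two, and letters are written as binary words of a
fixed length. Listing the cells in the order $0,-1,1,-2,2,\dots$ identifies
$\mathcal A^\Z$ with $\Omega$. Thus $T$ becomes a computable measure-preserving
homeomorphism of $\Omega$.

The observable is always $f(\omega)=\omega_1$, the first bit of cell $0$. Put
\[
A_t(\omega)=\frac1t\sum_{i=0}^{t-1}f(T^i\omega).
\]
By Birkhoff's theorem, $A_t$ converges almost surely to the conditional
expectation $\hat f$ of $f$ given the $T$-invariant sets.

\section{Instability for cellular automata}

\subsection{Instability results}

\begin{theorem}\label{th-1}
Let $\sigma$ be a computable order and let $\epsilon>0$. There are a reversible
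one-dimensional cellular automaton $T$, mixing with respect to $\lambda$, and a
sequence $\omega$ such that
\begin{equation}\label{def}
Km(\omega^n)\ge n-\sigma(n)\quad\text{for all }n
\end{equation}
and
\begin{equation}\label{osc}
\liminf_{t\to\infty}A_t(\omega)\le\epsilon,\qquad
\limsup_{t\to\infty}A_t(\omega)\ge1-\epsilon.
\end{equation}
\end{theorem}

Without ergodicity, one automaton serves all orders.

\begin{theorem}\label{th-2}
For every $\epsilon>0$ there is a reversible one-dimensional cellular automaton
$T$ such that for every order $\sigma$, computable or not, some sequence $\omega$
satisfies \eqref{def} and \eqref{osc}.
\end{theorem}

Two known results, not used in the proofs, show that these statements are sharp
with respect to $\sigma$. First, for computable $f$ and computable
measure-preserving $T$, the averages converge whenever $dm(\omega^n)$ is
bounded~\cite{Vyu97}. So $\sigma$ must be unbounded. Second, if $T$ is also
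ergodic, there is a computable order $\sigma$ such that the averages converge
whenever $dm(\omega^n)\le\sigma(n)+O(1)$ \cite[Theorem~1]{Vyu14}. So the automaton
in Theorem~\ref{th-1} must depend on $\sigma$, and for $\epsilon<1/2$ the one in
Theorem~\ref{th-2} cannot be ergodic.

From now on $\epsilon\le1/8$ is a power of $1/2$. It suffices to prove
\eqref{osc} with $3\epsilon$ in place of $\epsilon$. Section~\ref{sec-method}
states the main tool and Section~\ref{sec-con} proves it. The theorems are
derived in Sections~\ref{sec-th1} and~\ref{sec-th2}.

\subsection{Method of substitutions}\label{sec-method}

A \emph{rule} over an alphabet $B$ is an unordered pair $\{p,q\}$ of words of
equal length. A rule and a position $i$ define a \emph{substitution}: the
involution of $B^\Z$ that exchanges $p$ and $q$ if one of them begins at $i$, and
otherwise does nothing. Substitutions preserve $\lambda$. For a set $R$ of rules,
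a function is \emph{$R$-invariant} if it is invariant under all their
substitutions. Let $\mathcal J_R$ be the corresponding $\sigma$-algebra.

Let $B$ be the set of binary words of some fixed length, with bitwise addition
modulo $2$. One bit of each letter is distinguished, and $b_i$ denotes this bit
at position $i$.

\begin{proposition}\label{prop-1}
Given $B$, $\epsilon$ and a program enumerating a set $R$ of rules over $B$, one
can compute a reversible cellular automaton $T$ and a program for a
measure-preserving map $c:\Omega\to B^\Z$ with the following properties.
\begin{enumerate}
\item[(i)] For almost every $\omega$, each letter $c_i(\omega)$ is computed from
a finite prefix of $\omega$.
\item[(ii)] The $T$-invariant functions are exactly the functions $h\circ c$
with $h$ being $R$-invariant. If they are all constant, then $T$ is mixing.
\item[(iii)] The conditional probability, given $c$, that
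$\omega_1\ne b_0(c(\omega))$ is at most $\epsilon$.
\item[(iv)] For every string $x$ of length $N\ge1$ there is a set
$G\subseteq\Gamma_x$ with $\lambda(G)\ge\lambda(\Gamma_x)/2$ such that,
conditionally on $G$, the sequence $(c_i)_{i>50N}$ is uniformly distributed and
independent of $(c_i)_{i\le50N}$.
\end{enumerate}
\end{proposition}

By (ii) and (iii), almost surely
\begin{equation}\label{limit}
\bigl|\hat f-\mathbf E(b_0\mid\mathcal J_R)\circ c\bigr|\le\epsilon.
\end{equation}
By (i), an event given by finitely many bits of $\omega$ and letters of $c$ is
effectively open up to a null set, and so is its complement. Its measure is
therefore computable, uniformly in the event and in the program.

In both applications, $B$ has another bit $a$. A \emph{marker of length $n\ge1$
at position $i$} is an occurrence $a_{i-1}a_i\dots a_{i+n}=10^n1$. It has
probability $2^{-n-2}$.

\begin{lemma}\label{lem-marker}
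Let $Z$ count the markers whose position and length belong to a given set of
pairs. Suppose that $\mathbf EZ<\infty$, where the measure is uniform, possibly
conditioned on one bit $a_M$ being $1$. Then
$\mathbf P(Z=1)\ge\mathbf EZ-2(\mathbf EZ)^2$.
\end{lemma}
{\it Proof}. Distinct markers in one configuration share at most one boundary
bit. So the probability of two given markers is at most twice the product of
their probabilities, and $\mathbf E\,Z(Z-1)\le2(\mathbf EZ)^2$. The indicator of
$Z=1$ is at least $Z-Z(Z-1)$. $\triangle$

\subsection{Construction}\label{sec-con}

We first replace $R$ by a finite set of rules. We then construct an automaton
that applies these rules in a random order.

\begin{lemma}\label{lem-finite}
From the data of Proposition~\ref{prop-1} one can compute a work alphabet $W$
whose size is a power of two, a subset of \emph{blank} symbols of proportion at
least $1-\epsilon$, a finite set $R'$ of rules of length $3$ over $W\times B$,
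and an almost everywhere defined involution $\Psi(w,v)=(w',c)$ of
$W^\Z\times B^\Z$ such that:
\begin{enumerate}
\item[(a)] $\Psi$ fixes every letter $(w_i,v_i)$ with $w_i$ blank. On each
maximal non-blank interval it acts by a computable permutation of the possible
contents of that interval. In particular, $\Psi$ preserves $\lambda$.
\item[(b)] The $R'$-invariant functions are exactly the $R$-invariant functions
of $c$.
\end{enumerate}
\end{lemma}

{\it Proof}. A non-blank work symbol consists of a type, a letter $d_i\in B$, a
scratch symbol and a counter bit. The type is $\triangleright$,
$\triangleleft$, or a \emph{head}. A head carries a state from a finite set and
a bit $\theta$. We add enough blank symbols to meet the conditions on $W$.
Almost every configuration has blanks arbitrarily far in both directions, and we
consider only such configurations.

The \emph{zone} of a head consists of the head, the maximal run of
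$\triangleright$ immediately to its left, and the maximal run of $\triangleleft$
immediately to its right. Zones are finite and disjoint. A head recognizes the
ends of its zone from the types of its two neighbors.

{\it The machine}. Each head works as a deterministic Turing machine inside its
zone. It adjusts the arrows as it moves, and never changes $d$ or $\theta$. Its
program has three phases.
\begin{enumerate}
\item From the initial state, go to the left end. In one round trip, set the
counter to zero and the scratch track to the initial configuration of the
machine $\mathcal M$ described below.
\item Make repeated round trips. Each adds $1$ to the binary counter and
simulates one step of $\mathcal M$ on the scratch track. If the counter
overflows, enter the final state. Otherwise, if $\mathcal M$ has accepted,
return to the left end and start phase~3.
\item In one pass to the right, replace each $v_i$ by $v_i+d_i$. Then enter the
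final state.
\end{enumerate}
The machine $\mathcal M$ has two read-only inputs, the words $d$ and
$v+\theta d$ in the zone. It enumerates $R$, and accepts on finding a rule
$\{p,q\}$ such that $v+\theta d$ begins with $p$ or $q$ and
$d=(p+q)0\dots0$. If it runs out of space, it never accepts.

The passes and the counter operations are carried out whatever the scratch track
contains. Hence the head reaches the final state from \emph{every} content of a
zone, although a malformed content may lead to a false acceptance. In phases 1
and 2, the head uses $v$ and $\theta$ only through $v+\theta d$, and does not
change $v$.

{\it The involution}. Let $c$ be the track obtained from $v$ by running every
head to its final state. Define $\Psi$ zone by zone. If the head is in phase 1
or 2 and will reach phase 3, add $d$ to $v$ and complement $\theta$. If it is in
phase 3, add the part of $d$ that remains to be added. In all other cases, and
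outside the zones, change nothing.

The first operation preserves $v+\theta d$, and hence the outcome of the test.
The second does not affect the work track. Thus $\Psi$ is an involution, its
second component is $c$, and (a) holds.

{\it The rules}. The set $R'$ consists of the following operations. Each is a
finite list of rules of length $3$, and so can be used in both directions.
\begin{enumerate}
\item[(R1)] Replace a blank by another blank; or by any symbol of type
$\triangleright$, if its right neighbor is neither $\triangleright$ nor a head;
or by any symbol of type $\triangleleft$, if its left neighbor is neither
$\triangleleft$ nor a head.
\item[(R2)] Perform one step of a head.
\item[(R3)] Replace a blank by any head in the final state.
\item[(R4)] Replace a blank by any head in the initial state.
\end{enumerate}
Only (R2) changes $v$. Operation (R1) affects no zone, and (R2) preserves the
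extent of every zone. Operations (R3) and (R4) create one zone out of positions
that belonged to none, and leave the other zones intact. Consequently
(R1)--(R3) preserve $c$.

A head created by (R4) starts with phase 1, so it runs a correct simulation of
$\mathcal M$. If it accepts, then $v$ and $v+d$ differ by a substitution of $R$.
Thus (R4) either preserves $c$ or changes it by one substitution of $R$. It
follows that $R$-invariant functions of $c$ are $R'$-invariant.

Conversely, let $h$ be $R'$-invariant. Consider an interval $I$ bordered by two
blanks. We can run all heads in $I$ to the final state and remove them by (R3).
We can then erase the symbols $\triangleright$ from right to left and the symbols
$\triangleleft$ from left to right. This leaves any prescribed blank word in the
work track on $I$, and leaves $c$ in the second track.

Hence, if $w'$ and $w''$ differ in finitely many places, then $\Psi(w',c)$ and
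$\Psi(w'',c)$ are connected by finitely many substitutions of $R'$. So
$h\circ\Psi$ is invariant under finite changes of its first argument. By the
zero--one law, $h$ is a function of $c$ alone.

Finally, fix $\{p,q\}\in R$ and a position $i$. On inputs of length $n$, with
$d=(p+q)0\dots0$ and $v+\theta d$ beginning with $p$ or $q$, the machine
$\mathcal M$ accepts in time $O(n)$ using bounded scratch space. Choose an
interval $I$ starting at $i$ and so long that this happens within its space and
before its counter overflows.

Suppose that the work track is blank on $I$ and at its two neighbors. This event
has positive probability and is independent of $c$. By (R1), write symbols
$\triangleleft$ carrying $d$ on $I\setminus\{i\}$, from right to left. By (R4),
put an initial head carrying $d_i$ at $i$. If $p$ or $q$ began at position $i$
of $c$, these operations exchange the two words in $c$. Therefore $h$, as a
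function of $c$, is $R$-invariant. $\triangle$

\begin{lemma}\label{lem-ca}
Let $R'$ be a finite set of rules of length $3$ over an alphabet $X$ whose size
is a power of two. One can compute a reversible cellular automaton $T$, a finite
set $\mathcal C$, and a computable measure-preserving homeomorphism
$\omega\mapsto(z,e,\xi)$ of $\Omega$ onto
$\{0,1,2,3\}^\Z\times\mathcal C^\Z\times X^\Z$ such that:
\begin{enumerate}
\item[(a)] The $T$-invariant functions are exactly the $R'$-invariant functions
of $\xi$. If they are all constant, then $T$ is mixing.
\item[(b)] The letter $\xi_0$ is one of the fields of cell $0$ of $\omega$.
\item[(c)] For $N\ge1$, the prefix $\omega^N$ is determined by $z$, $e$ and
$(\xi_i)_{i<50N}$.
\end{enumerate}
\end{lemma}

{\it Proof}. The control alphabet $\mathcal C$ contains a name for each pair
consisting of a rule of $R'$ and an offset $0$ or $1$. It also contains at least
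one idle symbol, and its size is a power of two. Call
$y_i=(e_i,\xi_{2i},\xi_{2i+1})$ a \emph{site}.

Define four involutions on a pair of sites $(i,i+1)$. The maps $\gamma_0$ and
$\gamma_1$ are the identity. The map $\gamma_2$ exchanges $e_i$ and $e_{i+1}$.
The map $\gamma_3$ applies the rule named by $e_i$, if any, at position $2i$ plus
the named offset. For $r=0,1$, let $g_{r,s}$ apply $\gamma_s$ to all pairs
$(i,i+1)$ with $i\equiv r\pmod2$. Put
\[
S(z,y)=\bigl((z_{k+2})_{k\in\Z},\ g_{1,z_1}g_{0,z_0}y\bigr).
\]
We prove (a) for $S$, and then show that $S$ is a cellular automaton in other
coordinates.

{\it Common invariants of the maps $g_{r,s}$}. These are exactly the
$R'$-invariant functions of $\xi$. Indeed, $g_{1,2}g_{0,2}$ fixes $\xi$ and
shifts the even and odd controls by two places in opposite directions. This is a
Bernoulli shift on $e$, so a common invariant $h$ depends only on $\xi$.

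For fixed $e$, the map $g_{r,3}$ acts on $\xi$ as a product $G_{r,e}$ of
substitutions in disjoint windows. We have $h\circ G_{r,e}=h$ for almost every
$e$. Changing one control $e_i$, $i\equiv r$, from idle to a name composes
$G_{r,e}$ with the named substitution. Thus $h$ is $R'$-invariant.

Conversely, the finite partial products of $G_{r,e}$ preserve measure and
converge pointwise to $G_{r,e}$. Their operators on $L^2$ therefore converge
strongly. So an $R'$-invariant function is invariant under $G_{r,e}$.

{\it Invariants of $S$}. Let $\Pi$ be the orthogonal projection onto the common
invariants. Put $P_r\varphi=\frac14\sum_s\varphi\circ g_{r,s}$ and $P=P_0P_1$.
Each $P_r$ is self-adjoint, and $0\le P_r\le I$ because half of the weight is on
the identity. Hence
$\|\varphi-P_r\varphi\|^2\le\|\varphi\|^2-\|P_r\varphi\|^2$, and so
\[
\|\varphi-P\varphi\|^2\le2\bigl(\|\varphi\|^2-\|P\varphi\|^2\bigr).
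\]
Applying this to $P^n\varphi$ gives $P^n(I-P)\varphi\to0$. For a contraction, the
closure of the range of $I-P$ is the orthogonal complement of the fixed space.
If $P\varphi=\varphi$, equality of norms forces $P_0\varphi=P_1\varphi=\varphi$,
and then $\varphi\circ g_{r,s}=\varphi$ for all $r,s$. Thus $P^n\to\Pi$ strongly.

Let $\psi(z,y)$ depend on finitely many coordinates. For some $m$, the function
$\psi\circ S^m$ depends only on $y$ and $(z_k)_{k\ge0}$. Let $\varphi(y)$ be its
mean over $z$, and let $Y_l$ be the second component of $S^l(z,y)$. For
$n\ge l$,
\[
\mathbf E\bigl(\psi\circ S^{m+n}\mid y,(z_k)_{k<2l}\bigr)
=(P^{n-l}\varphi)(Y_l).
\]
As $n\to\infty$, this tends in $L^2$ to $(\Pi\varphi)(Y_l)=(\Pi\varphi)(y)$.
Since $l$ is arbitrary, $\psi\circ S^n\to\Pi\varphi$ weakly. By the mean ergodic
theorem, all $S$-invariant functions lie in the range of $\Pi$, and the converse
is clear. If that range consists of constants, the weak convergence says that
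$S$ is mixing.

{\it Change of coordinates}. Fix $z$ and view the orbit of $y$ as a circuit with
one wire for each site. For $i\equiv k\pmod2$, the gate $(k,i)$ applies
$\gamma_{z_k}$ to the wires $i$ and $i+1$. Each wire meets its gates in order of
increasing $k$. Define a second time coordinate
\[
\tau(k,i)=(3k-i)/2.
\]
The immediate successors of $(k,i)$ are $(k+1,i\pm1)$. So both $k$ and $\tau$ are
integers that strictly increase along the wires.

The sequence $y$ lists the values on the cut between $k<0$ and $k\ge0$. Let
$\tilde y$ list the values on the cut between $\tau<0$ and $\tau\ge0$. Arbitrary
values on either cut extend uniquely to the whole circuit. To obtain finitely
many coordinates of $\tilde y$ from $y$, one executes finitely many gates lying
between the cuts and undoes finitely many others. This permutes the contents of
a finite set of wires. The same holds with the cuts interchanged. Hence
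$(z,y)\mapsto(z,\tilde y)$ is a measure-preserving homeomorphism, computable in
both directions.

Increasing $k$ by $2$ increases $\tau$ by $3$. Thus, in the coordinates
$(z,\tilde y)$, the map $S$ executes the gates with $\tau=0$, then those with
$\tau=1$, then those with $\tau=2$, and finally shifts $z$ by two places. The
gates with a given $\tau$ are $(k,3k-2\tau)$, $k\in\Z$. They act on disjoint
pairs of wires. Define cell $j$ to be
\[
(z_{2j},z_{2j+1},\tilde y_{6j},\dots,\tilde y_{6j+5}).
\]
The four operations just listed are local and invertible. They commute with the
shift by one cell, since $\tau(k+2,i+6)=\tau(k,i)$. Their composition is the
required automaton $T$.

Both cuts cross wire $0$ between the gates $(-1,-1)$ and $(0,0)$. So
$\tilde y_0=y_0$, which gives (b). At most $|i|/3+1$ layers separate the cuts on
wire $i$. Hence $\tilde y_i$ depends only on $z$ and the sites of $y$ with index
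at most $2|i|+1$. The first $N$ bits of $\omega$ involve only sites with
$|i|\le6N+5$. They therefore depend only on letters of $\xi$ with index at most
$24N+23<50N$. This gives (c). $\triangle$

\medskip
{\it Proof of Proposition~\ref{prop-1}}. Apply Lemma~\ref{lem-finite}, and then
Lemma~\ref{lem-ca} with $X=W\times B$. Write $\xi=(w,v)$, and let $c(\omega)$ be
the second component of $\Psi(\xi)$. Order the bits of a cell so that $\omega_1$
is the distinguished bit of $v_0$. Properties (i) and (ii) follow from the
lemmas.

If $w_0$ is blank, then $c_0=v_0$. This event has probability at least
$1-\epsilon$. It is independent of $c$, since $\Psi$ preserves both the measure
and the positions of the blanks. This proves (iii).

For (iv), take $G=\Gamma_x\cap\{w_{50N}\text{ is blank}\}$. The two events are
independent by Lemma~\ref{lem-ca}(c), and $G$ imposes no condition on
$(\xi_i)_{i>50N}$. On $G$, the map $\Psi$ acts separately on the two sides of
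position $50N$, and it preserves the uniform measure on the right side.
$\triangle$

\subsection{Proof of Theorem~\ref{th-1}}\label{sec-th1}

Let a letter of $B$ consist of three bits $a,u,b$. Put
$m_k=k+\log_2(1/\epsilon)$, so that $\sum_{k\ge1}2^{-m_k}=\epsilon$. We shall
choose integers $n_1<n_2<\dots$ with $n_k\ge m_k+6$. Put $D_k=2^{n_k-3}$, and
note that $D_k\ge n_k$. The \emph{key} of a marker of length $n_k$ at position
$i$ is the word $u_i\dots u_{i+m_k-1}$.

The finite set $R_k$ consists of rules for two kinds of operations.
\begin{enumerate}
\item[(F$_k$)] Replace the key of a marker of length $n_k$, at position $i$, by
any other word. If exactly one of the old and new keys is $0^{m_k}$, also
complement the bits $b_{i-D_k},\dots,b_{i-1}$.
\item[(E$_k$)] Replace the letter at a position $j$ by any other letter, provided
that the $a$-track has no occurrence of $0^{n_k}$ inside $[j-2D_k,j+2D_k]$,
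either before or after the replacement.
\end{enumerate}
The first kind will make the averages oscillate, and the second will give
ergodicity.

Let $S_k$ be the set of configurations that have, for each $l\le k$, exactly one
marker of length $n_l$ with position in $[1,D_l]$. Call these markers
\emph{selected}. Let $\chi_l=1$ if the selected marker of length $n_l$ has zero
key, and $\chi_l=0$ otherwise. On $S_k$ put
\[
\beta_k=(b_0+\chi_1+\dots+\chi_k)\bmod2.
\]

\begin{lemma}\label{lem-levels}
(a) If $R=R_1\cup\dots\cup R_k$, then
$|\mathbf E(b_0\mid\mathcal J_R)-\beta_k|\le\epsilon$ almost everywhere on $S_k$.

(b) If $R=\bigcup_{k\ge1}R_k$, then every $R$-invariant function is constant.
\end{lemma}

{\it Proof}. (a) Consider a configuration in $S_k$, and let $r,l\le k$. A marker
of length $n_l$ with position in $[1,D_l]$ lies inside $[0,2D_l]$. Hence the
selected marker of length $n_r$ prevents (E$_r$) from acting anywhere in
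$[0,2D_r]$. In particular, (E$_r$) does not change $b_0$, and for $r\ge l$ it
does not touch $[0,2D_l]$.

For $r<l$, operation (E$_r$) cannot act at a position $j$ that belongs to a
marker of length $n_l$ before or after the replacement. Indeed, there would then
be an occurrence of $0^{n_r}$ inside $[j-n_r,j+n_r]$. So all the operations
(E$_r$) preserve $S_k$, the selected markers and their keys.

Operation (F$_r$) preserves the $a$-track and changes only the key of its own
marker. It changes $b_0$ exactly when that marker is selected and $\chi_r$
changes. Thus $S_k$, the positions of the selected markers, and $\beta_k$ are
$R$-invariant.

Take an invariant subset of $S_k$ on which these positions are fixed. Its parts
with different values of the $l$th selected key have equal measure, since (F$_l$)
exchanges them. Hence $\mathbf P(\chi_l=1\mid\mathcal J_R)=2^{-m_l}$ on $S_k$.
The conditional probability that $b_0\ne\beta_k$ is therefore at most
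$\sum_l2^{-m_l}\le\epsilon$.

(b) Fix $j$. Let $L_k$ be the event that, after $a_j$ is set to $0$, there is no
$0^{n_k}$ inside $[j-2D_k,j+2D_k]$. There are at most $2^{n_k-1}$ places for such
a word, and $n_k$ of them contain $j$. So
\[
\lambda(L_k)\ge1-\tfrac12-n_k2^{-n_k}\ge\tfrac14.
\]
With probability at least $1/4$, infinitely many $L_k$ occur. If the $a$-track
has infinitely many ones in both directions, a finite change affects only runs
of bounded length, and so does not affect this event. By the zero--one law, its
probability is $1$.

On $L_k$, operation (E$_k$) allows every replacement of the letter at $j$. Thus
an $R$-invariant function is invariant under all changes of single letters, and
is constant. $\triangle$

\medskip
For $n\ge m+6$, let $Q(n,m)\subseteq B^\Z$ be the event that exactly one marker
of length $n$ has its position $i$ in $[1,2^{n-3}]$, and that
$u_i\dots u_{i+m-1}=0^m$. The expected number of such markers is $1/32$. So
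Lemma~\ref{lem-marker} gives $\lambda(Q(n,m))\ge2^{-m-6}$.

Ignoring the markers at positions $i\le L+1$ changes this event by a set of
measure at most $(L+1)2^{-n-2}$. It also makes the event independent of the
letters in $[-L,L]$. Let $c:\Omega\to B^\Z$ preserve measure and let
$H\subseteq\Omega$ be measurable. Approximating $\mathbf P(H\mid c)$ in $L^1$ by
nonnegative functions of finitely many letters, we obtain
\begin{equation}\label{indep}
\liminf_{n\to\infty}\lambda\bigl(H\cap c^{-1}Q(n,m)\bigr)\ge2^{-m-6}\lambda(H).
\end{equation}

{\it Choice of the parameters}. Put
\[
\rho_k=2^{-m_k-6},\qquad\alpha_0=1/4,\qquad\alpha_k=\rho_k\alpha_{k-1}/4.
\]
We describe a procedure that receives a program $\pi$ and enumerates a set of
rules. It first applies Proposition~\ref{prop-1} to $\pi$, obtaining $T$ and $c$.
It puts $n_0=t_0=0$ and $H_0=\{\omega:\omega_1=b_0(c(\omega))\}$. Stage $k\ge1$
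has four steps.
\begin{enumerate}
\item Find $N=N_k$ with $2^{-\sigma(N)}\le\alpha_k$.
\item Search for $n_k>n_{k-1}$, $n_k\ge m_k+6$, such that the set
$Q_k=c^{-1}Q(n_k,m_k)$ satisfies, for all strings $x$ of length $N$,
\begin{equation}\label{search1}
\lambda(\Gamma_x\cap H_{k-1}\cap Q_k)>
\rho_k\lambda(\Gamma_x\cap H_{k-1})-\alpha_k2^{-N}.
\end{equation}
\item Enumerate the rules $R_k$.
\item Search for $t_k>t_{k-1}$ such that the clopen set
\[
O_k=\{\omega:|A_{t_k}(\omega)-((\omega_1+k)\bmod2)|<3\epsilon\}
\]
satisfies
\begin{equation}\label{search2}
\lambda\bigl((H_{k-1}\cap Q_k)\setminus O_k\bigr)<\alpha_k.
\end{equation}
Put $H_k=H_{k-1}\cap Q_k\cap O_k$.
\end{enumerate}
All these events involve finitely many bits of $\omega$ and letters of $c$. So
\eqref{search1} and \eqref{search2} are strict inequalities between computable
reals, and a parallel search finds a solution whenever one exists.

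By Kleene's recursion theorem, some program $\pi$ enumerates the same set $R$ as
the procedure does on input $\pi$. Fix this $\pi$ and its $T$ and $c$.

Every stage terminates. For step 2 this follows from \eqref{indep}. Suppose that
step 4 of stage $k$ never ends. Then $R=R_1\cup\dots\cup R_k$. On
$H_{k-1}\cap Q_k$ we have $c(\omega)\in S_k$ and
$\beta_k(c(\omega))=(\omega_1+k)\bmod2$. By \eqref{limit} and
Lemma~\ref{lem-levels}(a), the averages converge almost everywhere on this set to
a limit within $2\epsilon$ of this value. So \eqref{search2} holds for all large
$t_k$, a contradiction.

Therefore $R=\bigcup_kR_k$. By Lemma~\ref{lem-levels}(b) and
Proposition~\ref{prop-1}(ii), the automaton $T$ is mixing.

{\it Choice of the sequence}. We show by induction that
$\lambda(H_k\setminus V)\ge\alpha_k$. For $k=0$ this follows from
$\lambda(H_0)\ge1-\epsilon$ and \eqref{V}. For $k\ge1$, let $N=N_k$ and sum
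\eqref{search1} over the intervals $\Gamma_x$ outside $V_N$. Together with
\eqref{kraft}, \eqref{V} and \eqref{search2}, this gives
\begin{align*}
\lambda(H_k\setminus V)
&\ge\lambda\bigl((H_{k-1}\cap Q_k)\setminus V_N\bigr)-2\alpha_k\\
&\ge\rho_k\lambda(H_{k-1}\setminus V_N)-3\alpha_k\\
&\ge\rho_k\alpha_{k-1}-3\alpha_k=\alpha_k.
\end{align*}
The closed sets $(O_1\cap\dots\cap O_k)\setminus V$ contain $H_k\setminus V$, so
they are nonempty. By compactness they have a common point $\omega$. It satisfies
\eqref{def}, and $A_{t_k}(\omega)$ is alternately below $3\epsilon$ and above
$1-3\epsilon$. $\triangle$

\subsection{Proof of Theorem~\ref{th-2}}\label{sec-th2}

Let $U_{j,s}$ be the union of the intervals $\Gamma_x$ with $l(x)\le s$ for which
$dm(x)>j$ has been discovered within $s$ steps. These sets increase to $U_j$ as
$s\to\infty$, and are empty for $j\ge s$. For $s,N\ge0$ put
\[
q_s=2^{-s-1}+\sum_{j\ge0}(j+1)\lambda(U_{j,s+1}\setminus U_{j,s}),
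\qquad r_N=\sum_{s\ge N}q_s.
\]
The numbers $q_s$ form a computable sequence of positive dyadic rationals. By
\eqref{kraft},
\begin{equation}\label{tail}
0<r_N\le3,\qquad\lambda(U_j\setminus U_{j,N})\le\frac{r_N}{j+1}.
\end{equation}
Choose a computable sequence $1\le n_0<n_1<\dots$ such that
$D_s=\epsilon q_s2^{n_s}$ is an integer and $D_s\ge2(50s+1)$.

Now let a letter of $B$ consist of two bits $a,b$. Say that a marker of length
$n_s$ at position $i$ \emph{covers} the positions $i-D_s,\dots,i-1$. Markers of
other lengths cover nothing. The expected number of markers covering a given
position is
\[
\sum_sD_s2^{-n_s-2}=\epsilon r_0/4\le\epsilon.
\]
So this number is almost surely finite. Let $F_j(a)$ be its parity at position
$j$.

The rules of $R$ complement one bit of $a$, together with those bits $b_j$ for
which $F_j$ changes. Explicitly, for $p,q\ge0$ they exchange $10^p10^q1$ and
$10^{p+q+1}1$ in the $a$-track. At the same time they complement each $b_j$ that
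is covered an odd number of times in total by the markers of these two words.
There are at most three such markers, so the operation takes place in a
computable finite window. Hence $R$ is recursively enumerable. Let $T$ and $c$ be
given by Proposition~\ref{prop-1}. They do not depend on any order $\sigma$.

The map $(a,b)\mapsto(a,b+F(a))$ preserves measure. In the new coordinates, $R$
allows every change of a single bit of $a$ and fixes the second track. By the
zero--one law, $\mathcal J_R$ is generated by $b+F(a)$, and it is independent of
$a$. Put $\beta=(b_0+F_0)\bmod2$, evaluated at $c(\omega)$. Since
$\lambda\{F_0=1\}\le\epsilon$, inequality \eqref{limit} gives
\begin{equation}\label{beta}
|\hat f-\beta|\le2\epsilon\quad\text{almost surely}.
\end{equation}

\begin{lemma}\label{lem-late}
For every string $x$ of length $N\ge1$ and every $\nu\in\{0,1\}$,
\[
\lambda(\Gamma_x\cap\{\beta=\nu\})\ge\frac{\epsilon r_N}{64}\lambda(\Gamma_x).
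\]
\end{lemma}

{\it Proof}. Let $G$ be as in Proposition~\ref{prop-1}(iv), and put $M=50N+1$.
Condition on $G$ and on $a_M=1$, where $a$ is the $a$-track of $c(\omega)$. This
event has measure at least $\lambda(\Gamma_x)/4$.

The bit $b_0$ and all markers at positions $i\le M$ are then determined by the
letters up to $M$. Let $Z$ count the markers at positions $i>M$ that cover $0$.
Then $\beta=(\beta'+Z)\bmod2$, where $\beta'$ is independent of $Z$.

The conditioning at most doubles the probability of each marker counted by $Z$.
So $\mathbf EZ\le2\epsilon\le1/4$. Also $D_s\ge2M$ for $s\ge N$, and hence
\[
\mathbf EZ\ge\sum_{s\ge N}(D_s-M)2^{-n_s-2}\ge\epsilon r_N/8.
\]
Thus $\mathbf P(Z=0)\ge3/4$, and Lemma~\ref{lem-marker} gives
$\mathbf P(Z=1)\ge\epsilon r_N/16$. Each value of $\beta$ therefore has
conditional probability at least $\epsilon r_N/16$. $\triangle$

\medskip
Let $\sigma$ be an arbitrary order. We claim that if $O$ is clopen and
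$\alpha=\lambda(O\setminus V)>0$, then
\begin{equation}\label{claim}
\lambda\bigl((O\cap\{\beta=\nu\})\setminus V\bigr)>0\qquad(\nu=0,1).
\end{equation}
Choose $j$ with $2^{-j-1}\le\alpha/2$ and $j+1>128/(\epsilon\alpha)$. Then choose
$N\ge1$ such that $\sigma(N)\ge j$ and $O$ depends only on the first $N$ bits.
The set
\[
Y=O\setminus(V_N\cup U_{j,N})
\]
is a union of intervals $\Gamma_x$ with $l(x)=N$, and $\lambda(Y)\ge\alpha/2$. By
\eqref{V}, we have $Y\cap V\subseteq U_j\setminus U_{j,N}$.
Lemma~\ref{lem-late} and \eqref{tail} now give
\[
\lambda\bigl((Y\cap\{\beta=\nu\})\setminus V\bigr)\ge
\frac{\epsilon\alpha r_N}{128}-\frac{r_N}{j+1}>0.
\]
This proves \eqref{claim}.

By \eqref{beta} and \eqref{claim}, for all sufficiently large $t$ the clopen set
$O'=O\cap\{|A_t-\nu|<3\epsilon\}$ again satisfies $\lambda(O'\setminus V)>0$.
Start with $O=\Omega$ and repeat this step, with alternating values of $\nu$ and
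increasing times $t$. We obtain a decreasing sequence of nonempty closed sets
$O\setminus V$. Any common point satisfies \eqref{def}, and satisfies
\eqref{osc} with $3\epsilon$ in place of $\epsilon$. $\triangle$

\subsection{Absence of a computable rate of convergence}

V'yugin constructed a computable stationary measure for which the averages under
the shift have no computable rate of convergence (\cite{Vyu97}; see
also~\cite[Theorem~2]{Vyu22}). The automaton of Section~\ref{sec-th2} gives such
an example with the uniform measure.

\begin{corollary}
For the automaton of Section~\ref{sec-th2}, there is no computable function
$t(k)$ such that
$\lambda\{|A_{t(k)}-\hat f|\ge1/4\}\le2^{-k}$ for all $k$.
\end{corollary}

{\it Proof}. The function $A_t$ depends only on the first $N(t)$ bits, for a
computable $N(t)\ge1$. By \eqref{beta}, on each interval $\Gamma_x$ with
$l(x)=N(t)$, one of the two values of $\beta$ forces $|A_t-\hat f|\ge1/4$. So
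Lemma~\ref{lem-late} gives
\[
\lambda\{|A_t-\hat f|\ge1/4\}\ge\epsilon r_{N(t)}/64.
\]
If $t(k)$ existed, then by \eqref{tail} we could compute
$\lambda(\Gamma_x\setminus U_0)$ uniformly in $x$. Starting from the empty string
and always choosing a next bit for which this measure is positive, we would
compute a sequence in the closed set $\Omega\setminus U_0$. But $Km$ is bounded
on the prefixes of a computable sequence, so every such sequence belongs to
$U_0$. $\triangle$

\end{document}
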